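# The Query Complexity of Prior Swapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Many inference algorithms work only under a convenient family of priors. Prior swapping aims to turn their output into the posterior under a different, target prior. We ask: *if nothing is assumed about the likelihood, how many runs under convenient priors does one sample from the target posterior require?* On a compact parameter space, the answer is the value of an explicit linear program, up to universal constants. For data generated under the target prior, on any parameter space, it is the number of convenient priors whose sum dominates most of the target prior. In both cases, rejection sampling from a mixture chosen before seeing the data is optimal among all adaptive methods.

We then study normal convenient priors with arbitrary covariances. Every non-normal i.i.d. target prior requires exponentially many runs in the dimension $d$. We find the exact exponent, which is strictly smaller than that of importance sampling. For every log-concave target prior, any method that uses $T$ runs can be replaced by $T^{O(\log^2 d)}$ samples drawn under a single normal prior.

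## 1. Introduction

An inference algorithm is often tied to a family of priors. For instance:

- Elliptical slice sampling and Pólya–gamma Gibbs sampling are built around normal priors.
- Collapsed Gibbs samplers for topic and mixture models need conjugate priors.
- An amortized inference network is trained under one prior, or one parametric family of priors.

Neiswanger & Xing (2017) proposed running such an algorithm under a convenient *false prior* and converting the result afterwards to a *target prior*. They showed that importance sampling (IS) can fail badly at this, and gave alternatives that performed well in experiments. Their guarantees, finite variance and consistency, leave open how much work the conversion must take.

A user has more options than reweighting one run. They can try many false priors, choose each in the light of earlier results, compare marginal likelihoods, and fit models to the samples. This raises the question studied here: *with all of these options available, which target priors can be reached from a given convenient family, and at what cost?*

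One classical strategy is to bound the target prior by a mixture of convenient priors and then use rejection sampling. Our main result is that this strategy, with the right mixture, is optimal among all methods that treat the likelihood as a black box. The cost of prior swapping is therefore a geometric quantity that depends only on the priors. One consequence is that if each likelihood has *some* false prior whose posterior slightly overlaps the target posterior, then one algorithm samples accurately for *every* likelihood.

Section 2 defines the model, reviews earlier work and states the general theorems. Section 3 evaluates the cost of swapping from normal priors to hierarchical, sparsity, heavy-tailed and log-concave priors. Proofs are in the appendix.

## 2. Methodology

Priors are Lebesgue densities on $\Theta\subseteq\mathbb R^d$. Fix a target prior $\pi$ and a family $\mathcal Q$ of strictly positive false priors. A *likelihood* is a bounded measurable $L\ge0$ with $\int\pi L>0$. For an integrable $q\ge 0$, write
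$$Z_q=\int qL,\qquad p_q=qL/Z_q .$$
Thus $p_\pi$ is the target posterior.

We model the available inference algorithm as an *engine*. A *call* with $q\in\mathcal Q$ returns a sample from $p_q$. It also returns an independent unbiased estimate of the evidence $Z_q$, lying in $[Z_q/2,\,2Z_q]$. Each call uses fresh randomness. Section 2.5 treats engines that return only samples.

A *swapper* is a randomized algorithm that knows $\pi$ and $\mathcal Q$ but not $L$. It makes at most $T$ adaptively chosen calls and outputs a point. It may also evaluate $L$ at finitely many points for free, and its computation is unrestricted. Its *error* is the total variation (TV) distance between the law of its output and $p_\pi$. It must work with every engine. We study two costs.

- $T_\varepsilon$ is the least $T$ for which one swapper has error at most $\varepsilon$ for every likelihood.
- $\bar T_\varepsilon$ is the least $T$ for which one swapper has mean error at most $\varepsilon$ in every model $p(x|\theta)$. Here $L=p(x|\cdot)$, the densities are taken with respect to any measure on the data space, and $x$ is drawn from $\int p(x|\theta)\pi(\theta)\,d\theta$.

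The first cost allows any conflict between prior and data. The second concerns data that are typical under the target prior. Neither constrains methods that read a formula for $L$ or exploit its shape.

### 2.1. Importance Sampling and Mixtures of Priors

The case of one proposal distribution is well understood. IS needs a sample size roughly exponential in the Kullback–Leibler (KL) divergence (Chatterjee & Diaconis, 2018), and Block & Polyanskiy (2023) give sharp bounds for approximate rejection sampling. Recent methods for changing the prior also start from one inference result: stored samples (Hu & McEwen, 2026), a variational fit (Zhao & Curtis, 2024), or a diffusion model (Yang et al., 2025; Zang et al., 2026).

Using several false priors is also an old idea. Mixtures of conjugate priors approximate any prior (Dalal & Hall, 1983; Diaconis & Ylvisaker, 1985). Runs under several proposals or priors can be pooled (Owen & Zhou, 2000; Buta & Doss, 2011). These works do not say how many runs an arbitrary adaptive method needs, and we know of no earlier characterization of that number. The closest oracle model is conditional sampling in distribution testing (Canonne et al., 2015), where a query restricts the unknown distribution to a set.

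### 2.2. Mixture Swapping

Our upper bounds use the following combination of standard ideas. The first factor in the acceptance probability removes the noise in the evidence estimates, as in a Bernoulli race (Dughmi et al., 2017).

> **Algorithm 1: Mixture swapping**
>
> **Input:** false priors $q_1,\dots,q_N$, weights $c_j>0$, and a number of trials $n$. Let $F=\sum_jc_jq_j$.
>
> 1. Call the engine once with each $q_j$, and record the estimate $\hat Z_j$.
> 2. Pick $j$ with probability proportional to $c_j\hat Z_j$. Call the engine with $q_j$ to get $(\theta,\hat Z')$.
> 3. With probability $\dfrac{\hat Z'}{4\hat Z_j}\min\Big\{1,\dfrac{\pi(\theta)}{F(\theta)}\Big\}$, output $\theta$.
> 4. Otherwise return to step 2. After $n$ rejections, declare failure and output any point.

**Lemma 2.1.** *Let $u=Z_{(\pi-F)_+}/Z_\pi$ and $v=Z_F/Z_\pi$. The law of an accepted sample is within TV distance $u$ of $p_\pi$. Both the failure probability and the error of Algorithm 1 are at most $u+8v/n$.*

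### 2.3. Prior Swapping for Every Likelihood

In this subsection we assume:

**(R)** $\Theta$ is compact and convex with nonempty interior, $\pi>0$, and the functions $\log(q/\pi)$, $q\in\mathcal Q$, are equicontinuous.

This holds, for example, if $\pi$ is continuous and positive and $\mathcal Q$ consists of normal densities with bounded natural parameters, restricted to $\Theta$. No constant below depends on the modulus of continuity.

**Definition.** A *design of size $K$* is a finitely supported random pair $(c,q)\in(0,\infty)\times\mathcal Q$ such that, for every $\theta$,
$$\mathbb E[c\,q(\theta)]\le\pi(\theta),\qquad \mathbb E\big[\min\{c\,q(\theta),\pi(\theta)\}\big]\ge\frac{\pi(\theta)}{K}.$$
The *swap number* $\kappa=\kappa(\pi,\mathcal Q)$ is the infimum of the sizes of designs.

Both constraints are linear in the law of $(c,q)$, so $1/\kappa$ is the value of a linear program.

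**Theorem 2.2.** *Under (R), for every $0<\varepsilon\le1/10$,*
$$\frac{\kappa}{40}\;\le\;T_\varepsilon\;\le\;C\kappa\log^2(1/\varepsilon),$$
*where $C$ is universal. The upper bound uses Algorithm 1 with false priors drawn independently of the likelihood. It never evaluates $L$ and does not need (R).*

In particular, any swapper with error $1/10$ can be replaced by one with error $\varepsilon$ at a polylogarithmic overhead.

A much weaker hypothesis already suffices. Suppose an expert who knows $L$ picks the best false prior for it. The overlap that the expert can guarantee is
$$\omega=\inf_L\,\sup_{q\in\mathcal Q}\int\min\{p_\pi,p_q\}.$$

**Corollary 2.2.1.** *Under (R), $\;1/(2\omega)\le\kappa\le16/\omega^2$.*

So swapping with polynomially many calls is possible exactly when every likelihood has a false posterior with inverse-polynomial overlap.

### 2.4. Prior Swapping for Typical Data

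For typical data the answer is simpler, and (R) is not needed.

**Definition.** The *domination number* $N_\varepsilon=N_\varepsilon(\pi,\mathcal Q)$ is the least $N$ for which there are $q_1,\dots,q_N\in\mathcal Q$, repetitions allowed, with
$$\int\big(\pi-q_1-\dots-q_N\big)_+\le\varepsilon .$$

**Theorem 2.3.** *For all $\pi$ and $\mathcal Q$, and all $0<t<\varepsilon$ with $\varepsilon+4t<1$,*
$$\frac{t^2}{2}\,N_{\varepsilon+4t}\;\le\;\bar T_\varepsilon\;\le\;\frac{10}{t}\,N_{\varepsilon-t}.$$

In the strict post-inference setting, all calls are made first, and the target is then revealed from a known class $\Pi$. Let $N_\varepsilon(\Pi)$ be the least length of a random list in $\mathcal Q$ with $\mathbb E\int(\pi-\sum_jq_j)_+\le\varepsilon$ for every $\pi\in\Pi$.

**Corollary 2.3.1.** *In this setting, the number of calls needed for mean error $\varepsilon$ under each $\pi\in\Pi$ lies between $\frac{t^2}{2}N_{\varepsilon+4t}(\Pi)$ and $\frac{10}{t}N_{\varepsilon-t}(\Pi)^2$.*

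### 2.5. Prior Swapping with Samples Alone

Our lower bounds also hold for engines that return no evidence estimates. The upper bounds carry over, with an overhead, if $\mathcal Q$ is closed under normalized geometric means $q^{1-\beta}q'^{\beta}$, $0\le\beta\le1$. Normal and Dirichlet families have this property.

**Theorem 2.4.** *Suppose $\mathcal Q$ is closed under normalized geometric means, and let $V\ge1$ and $0<\eta\le1/2$. Algorithm 1 can be run from samples alone, using $O(NV\eta^{-2}\log(N/\eta))$ extra calls. Its error is at most $u+8v/n+3\eta$ whenever*
$$\mathrm{KL}(p_{q_j}\|p_{q_1})+\mathrm{KL}(p_{q_1}\|p_{q_j})\le V\quad\text{for all }j.$$
*This condition holds for every likelihood if each $\log(q_j/q_1)$ has oscillation at most $V$ on $\Theta$.*

## 3. Results for Normal False Priors

We now let $\mathcal Q$ be the family of all nondegenerate normal densities, restricted to $\Theta$. The targets include those used in the regression experiments of Neiswanger & Xing.

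### 3.1. Low-Dimensional and Hierarchical Priors

Their running example swaps a normal prior for a Laplace prior in one dimension, and IS needs more than $10^{31}$ samples there. Let $\pi\propto e^{-|\theta|}$ on $[-R,R]$. The functions
$$e^{-\theta^2/(2s)-s/2}=e^{-|\theta|}\,e^{-(|\theta|-s)^2/(2s)},\qquad s=1,4,9,\dots,\lceil\sqrt R\,\rceil^2,$$
lie below $e^{-|\theta|}$. At each point, one of them is within a factor $e^2$ of it. A uniform choice among them is a design, so $\kappa\le e^2\lceil\sqrt R\,\rceil$.

Next take the hierarchical prior $\mathcal N(0,\alpha^{-1}I)$, $\alpha\sim\mathrm{Gamma}(a,1)$, on a ball of radius $R$. Its density is proportional to $y^{-m}$, where $y=1+|\theta|^2/2$ and $m=a+d/2$. The normal function $s^{-m}e^{-m(y/s-1)}$ lies below $y^{-m}$, and is within a factor $\sqrt e$ of it when $1\le y/s\le1+m^{-1/2}$. A geometric grid of values of $s$ gives $\kappa=O(1+\sqrt m\log(1+R))$. This swap is therefore cheap in high dimension, whatever the likelihood.

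### 3.2. Sparsity and Heavy-Tailed Priors

From here on $\Theta=\mathbb R^d$. Let $\pi=\pi_1^{\otimes d}$. When $\pi_1$ has finite variance, let $\gamma_1$ be the normal density with the same mean and variance, and put $D=\mathrm{KL}(\pi_1\|\gamma_1)$. With the single false prior $\gamma_1^{\otimes d}$, the cost is $e^{dD+o(d)}$, by Theorem 2.3 and the law of large numbers. This is the IS exponent.

**Definition.** A *scheme* is a joint law of $(\vartheta,U)$ with $\vartheta\sim\pi_1$, together with a normal density $g_u$ for each value $u$ of $U$. Writing $P_U$ for the law of $\vartheta$ given $U$, set
$$\mathcal E=\inf_{\text{schemes}}\max\big\{\mathbb E\,\mathrm{KL}(P_U\|\pi_1),\ \mathbb E\,\mathrm{KL}(P_U\|g_U)\big\}.$$

The first term, $I(\vartheta;U)$, pays for searching among false priors. The second pays for correcting their samples.

**Theorem 3.1.** *Let $\pi_1$ be a non-normal density and let $0<\varepsilon<1$.*

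*(a) The number $b=\sup_{g\text{ normal}}\int\sqrt{\pi_1g}$ is less than $1$, and $N_\varepsilon\ge(1-\varepsilon)b^{-d}$ for every $d$.*

*(b) If $\pi_1$ has finite variance and $D<\infty$, then*
$$\lim_{d\to\infty}\frac1d\log\bar T_\varepsilon=\mathcal E,\qquad 0<\mathcal E<D.$$
*The limit is the same for engines that return only samples.*

Part (a) covers the Laplace, Student's $t$, VerySparse and horseshoe priors. None of them can be reached from normal priors with subexponentially many calls.

The exponential cost already appears for a smooth likelihood, a version of the clutter model of Minka (2001). Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $m=\pi*\phi$. Observe one point $x\sim\frac12\mathcal N(\theta,I)+\frac12m$. The likelihood relative to $m$ is $L(\theta)=\frac12+\frac12\phi(x-\theta)/m(x)$.

**Corollary 3.1.1.** *Let $\pi_1$ be non-normal and $\varepsilon<1/2$. In this model, a swapper that accesses $L$ only through calls needs $e^{\Omega(d)}$ calls to reach mean error $\varepsilon$.*

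### 3.3. Log-Concave Priors

In general, several false priors can be exponentially better than one. The prior $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,2I)$ is dominated by two normal densities, but needs $e^{\Omega(d)}$ copies of the normal density with its own mean and covariance. No gap of this kind occurs for log-concave priors, however dependent their coordinates are.

**Theorem 3.2.** *Let $\pi$ be log-concave on $\mathbb R^d$, $d\ge2$, and let $\gamma$ be the normal density with the same mean and covariance. Let $0<\varepsilon,t\le1/4$. Suppose some swapper has mean error at most $\varepsilon$ in every model, using $T\ge1$ calls with normal priors. Then rejection sampling from the single false posterior $p_\gamma$ has mean error at most $\varepsilon+t$ in every model, using*
$$(2T/t)^{\,C\log^2(d)/t}$$
*samples, where $C$ is universal.*

Thus, up to a small loss of accuracy, a log-concave prior can be reached from normal priors at quasi-polynomial cost exactly when the simplest method reaches it at such a cost.

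## 4. Conclusion

We have characterized the number of runs that black-box prior swapping requires, both for all likelihoods and for typical data. Mixtures of convenient priors are optimal in both cases. The hierarchical normal prior is cheap to reach from normal priors, while independent sparsity priors are exponentially expensive. Any efficient method for the latter must use structure in the likelihood. We do not know whether the factor $\log^2d$ in Theorem 3.2 can be replaced by a constant.

---

# Appendix for "The Query Complexity of Prior Swapping"

## A. Proofs of the General Guarantees

### A.1. Three Lemmas

**Proof of Lemma 2.1.** Condition on step 1, and put $S=\sum_jc_j\hat Z_j\le2Z_F$. The acceptance probability is at most $1$, since $\hat Z'\le4\hat Z_j$. The estimate $\hat Z'$ is unbiased and independent of $\theta$. One trial therefore outputs $\theta$ with sub-density
$$\sum_j\frac{c_j\hat Z_j}{S}\cdot\frac{q_jL}{Z_{q_j}}\cdot\frac{Z_{q_j}}{4\hat Z_j}\min\{1,\pi/F\}=\frac{\min\{F,\pi\}L}{4S}.$$
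Its mass is at least $(1-u)/(8v)$. Its normalization and $p_\pi$ both dominate $\min\{F,\pi\}L/Z_\pi$, which has mass $1-u$. This proves the first claim.

Since $(1-y)^n\le1/(ny)$, the failure probability $f$ satisfies $(1-u)f\le8v/n$. Both $f$ and the error are at most $1-(1-f)(1-u)=u+(1-u)f$. ∎

**Lemma A.1.** *If $X_1,\dots,X_N\in[0,1]$ are i.i.d. with mean $a$, then $\Pr(\sum_jX_j<1)\le e^{1-Na/2}$.*

*Proof.* Apply Markov's inequality to $e^{-\sum_jX_j}$, and use $e^{-x}\le1-x/2$ on $[0,1]$. ∎

All lower bounds use the engine that reports $Z_q\zeta$, with $\zeta$ uniform on $[2/3,4/3]$. We may assume that a swapper makes exactly $T$ calls.

**Lemma A.2 (hidden spike).** *Let $L_1=L_0+\ell$, where $\ell\ge0$ vanishes outside $B$. Put $s(q)=\int q\ell\big/\int qL_0$. Let $q_1,\dots,q_T$ be a swapper's calls on $L_0$, and let $\Sigma=\sum_i\min\{1,s(q_i)\}$. Let $e_B$ be the probability that this run evaluates the likelihood at a point of $B$. The runs on $L_0$ and $L_1$ can be coupled so that, for every $a>0$, they differ with probability at most*
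$$e_B+\min\big\{3\,\mathbb E\Sigma,\ \Pr(\Sigma>a)+3a\big\}.$$

*Proof.* Consider a call $q$, and write $s=s(q)$. The false posterior under $L_1$ is a mixture that gives weight $1/(1+s)$ to the one under $L_0$. The laws of $\zeta$ and $(1+s)\zeta$ are within TV distance $2s/(1+s)$. So the two answers are within TV distance $3\min\{1,s\}$.

Use the same internal randomness in both runs, and couple the answers maximally while the runs agree. An evaluation causes the first disagreement with probability at most $e_B$. Summing over calls gives the first bound.

For the second bound, the partial sum $\Sigma_i$ over the first $i$ calls is determined before the $i$th answer. The first disagreement thus occurs at a call with $\Sigma_i\le a$ with probability at most
$$3\,\mathbb E\sum_i\min\{1,s(q_i)\}\mathbf 1\{\Sigma_i\le a\}\le3a .$$
A first disagreement at any other call implies $\Sigma>a$. ∎

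### A.2. Proof of Theorem 2.2

**Upper bound.** Take a design of size $K\le2\kappa$. Draw $N=\lceil2K\log(4e/\varepsilon)\rceil$ independent pairs $(c_j,q_j)$ from it. Lemma A.1, with $X_j=\min\{1,c_jq_j(\theta)/\pi(\theta)\}$, gives $\Pr(F(\theta)<\pi(\theta))\le\varepsilon/4$ for each $\theta$. Hence $\mathbb Eu\le\varepsilon/4$ for every likelihood. The first design constraint gives $\mathbb Ev\le N$.

Run Algorithm 1 with $n=32N$. By Lemma 2.1 it fails with probability at most $1/2$. On failure, restart with a fresh list, for at most $\lceil\log_2(2/\varepsilon)\rceil$ rounds in total. Round $i$ is reached with probability at most $2^{1-i}$, and its accepted samples contribute at most $2^{1-i}\varepsilon/4$ to the error. All rounds fail with probability at most $\varepsilon/2$. The total error is at most $\varepsilon$, and each round uses at most $33N$ calls.

**Lower bound.** Write $r_q=q/\pi$, and fix $0<K<\kappa$.

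*Step 1: duality.* In the space of pairs of continuous functions on $\Theta$, consider the convex hull of
$$\big(1-K\min\{1,cr_q\},\ cr_q-1\big),\qquad c>0,\ q\in\mathcal Q.$$
There is no design of size $K$, so this hull misses the open cone of pairs of strictly negative functions. By the Hahn–Banach and Riesz theorems, there are probability measures $\nu,\mu$ and a number $\alpha\in[0,1]$ such that
$$\alpha\big(1-K\,\mathbb E_\nu\min\{1,cr_q\}\big)+(1-\alpha)\big(c\,\mathbb E_\mu r_q-1\big)\ge0$$
for all $c$ and $q$. Letting $c\to0$ shows that $\alpha\ge1/2$. Taking $c=1/\mathbb E_\mu r_q$ then gives
$$\mathbb E_\nu\min\{1,\ r_q/\mathbb E_\mu r_q\}\le1/K\qquad\text{for every }q\in\mathcal Q.\tag{1}$$

*Step 2: a background likelihood.* By (R), we can partition $\Theta$ into finitely many cells $A$ with $\pi(A)>0$, on each of which every $r_q$ varies by a factor of at most $2$. The Voronoi cells of a fine finite net will do. Put
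$$\bar\mu=\sum_A\mu(A)\,\pi(\cdot|A),\qquad\bar\nu=\sum_A\nu(A)\,\pi(\cdot|A).$$
Then $\mathbb E_{\bar\mu}r_q\ge\frac12\mathbb E_\mu r_q$, and (1) holds for $(\bar\mu,\bar\nu)$ with $4/K$ in place of $1/K$. Let $L_0=d\bar\mu/d\pi$. It is bounded, and its target posterior is $\bar\mu$.

*Step 3: the spike.* Split every cell into $k$ pieces of equal $\pi$-mass. Choose a piece $B$ with probability $\bar\nu(B)$, and let $L_1=L_0+\mathbf 1_B/\pi(B)$. Its target posterior is $\frac12\bar\mu+\frac12\pi(\cdot|B)$, which is at TV distance at least $\frac12(1-1/k)$ from $\bar\mu$.

For every $\theta$ in the cell containing $B$,
$$s(q)=\frac{q(B)/\pi(B)}{\mathbb E_{\bar\mu}r_q}\le\frac{4\,r_q(\theta)}{\mathbb E_\mu r_q}.$$
By (1), $\mathbb E_B\min\{1,s(q)\}\le4/K$ for every $q$.

The run on $L_0$ depends on neither $B$ nor $k$. Any fixed point lies in $B$ with probability at most $1/k$, so $\mathbb E_Be_B\to0$ as $k\to\infty$ by dominated convergence. Lemma A.2 and the triangle inequality now give $\frac12-2\varepsilon\le12T/K$. Hence $T\ge K/40$. Let $K\uparrow\kappa$. ∎

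**Proof of Corollary 2.2.1.** If $P$ is the target posterior, its overlap with $p_q$ is $\mathbb E_P\min\{1,r_q/\mathbb E_Pr_q\}$. We have
$$\min\{1,cr_q\}\le(1+c\,\mathbb E_Pr_q)\min\{1,r_q/\mathbb E_Pr_q\}.$$
Average over $P$ and over a design of size $K$. This shows that $1/K$ is at most twice the supremum of the overlaps, so $\kappa\ge1/(2\omega)$.

The other bound is trivial if $\kappa\le4$. Otherwise take $4<K<\kappa$, and $\bar\mu,\bar\nu$ as above. Put $t=2/\sqrt K$ and $P=(1-t)\bar\nu+t\bar\mu$. This is the target posterior of the bounded likelihood $dP/d\pi$. Since $\mathbb E_Pr_q\ge t\,\mathbb E_{\bar\mu}r_q$, every overlap is at most $t+4/(tK)=4/\sqrt K$. Thus $K\le16/\omega^2$. ∎

### A.3. Proof of Theorem 2.3

**Upper bound.** Take a list attaining $N=N_{\varepsilon-t}$. Run Algorithm 1 with $c_j=1$ and $n=\lceil8N/t\rceil$. The data have density $Z_\pi(x)$, so Fubini's theorem gives
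$$\mathbb Eu\le\int(\pi-F)_+\le\varepsilon-t,\qquad\mathbb Ev\le\int F=N.$$
By Lemma 2.1 the mean error is at most $\varepsilon$. The number of calls is at most $N+n\le10N/t$.

**Lower bound.** Partition $\{\pi>0\}$ by dyadic cubes of side $2^{-k}$, and discard cells of mass zero. Consider the following model. With probability $1-t$ it reports the cell containing $\theta$, or a special symbol if there is none. With probability $t$ it reports an independent cell drawn from $\pi$.

Under the target prior, the report is $B$ with probability $\pi(B)$. Relative to these masses, its likelihood is
$$L_B=t+(1-t)\mathbf 1_B/\pi(B).$$
The target posterior gives $B$ mass at least $1-t$. A swapper with mean error $\varepsilon$ therefore outputs a point of $B$ with probability at least $1-t-\varepsilon$.

Compare this with its run on $L_0\equiv t$, whose calls are $q_1,\dots,q_T$. That run depends on neither $B$ nor $k$. As $k\to\infty$, the largest cell mass tends to $0$. So that run evaluates or outputs a point of $B$ with probability $o(1)$.

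Here $s(q)\le q(B)/(t\pi(B))$. Lemma A.2 with $a=t$ gives
$$\Pr\Big(\sum_iq_i(B)\ge t^2\pi(B)\Big)\ge1-\varepsilon-4t-o(1).$$
Realize $B$ as the cell of an independent $\theta\sim\pi$. By martingale convergence, $q_i(B)/\pi(B)\to q_i(\theta)/\pi(\theta)$ almost surely. The half-line $[t^2,\infty)$ is closed, so
$$\Pr\Big(\sum_iq_i(\theta)\ge t^2\pi(\theta)\Big)\ge1-\varepsilon-4t.\tag{2}$$
Repeat each $q_i$ exactly $\lceil t^{-2}\rceil$ times. By (2), this random list leaves at most $\varepsilon+4t$ of $\pi$ undominated in expectation. Some realization does at least as well, so $N_{\varepsilon+4t}\le2T/t^2$. ∎

**Proof of Corollary 2.3.1.** The calls on $L_0\equiv t$ now do not depend on $\pi$. So (2) holds with one random list for all $\pi\in\Pi$, which gives the lower bound. For the upper bound, draw the list and call each entry $1+\lceil8N/t\rceil$ times in advance. Once $\pi$ is known, run Algorithm 1 on the stored answers. ∎

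### A.4. Proof of Theorem 2.4

We use path sampling (Gelman & Meng, 1998). Fix $j$, and put $H=\log(q_j/q_1)$ and $z(\beta)=\log\int q_1e^{\beta H}L$. Under the false posterior proportional to $q_1e^{\beta H}L$, the mean of $H$ is $z'(\beta)$ and its variance is $z''(\beta)$. The increase of $z'$ over $[0,1]$ is the symmetrized divergence in the statement. It is at most the oscillation of $H$.

Split $[0,1]$ into $k=\lceil8V/\eta^2\rceil$ equal intervals. Choose $\beta_i$ uniformly in the $i$th interval, and draw $\theta_i$ from the corresponding false posterior. The average of the $H(\theta_i)$ has mean $z(1)-z(0)=\log(Z_{q_j}/Z_{q_1})$. If $z'$ increases by $\Delta_i$ on the $i$th interval, the variance of the average is at most
$$k^{-2}\sum_i\big(k\Delta_i+\Delta_i^2/4\big)\le V/k+V^2/(4k^2)\le\eta^2/4 .$$
Take medians of $O(\log(N/\eta))$ repetitions. With probability at least $1-\eta$, this gives estimates $\tilde Z_j$ that are all within a factor $e^\eta$ of $Z_{q_j}/Z_{q_1}$.

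Now pick $j$ in proportion to $c_j\tilde Z_j$, and accept with probability $\min\{1,\pi/F\}$. The accepted sub-density is proportional to $\min\{F,\pi\}L$ times a function with values in $[e^{-\eta},e^\eta]$. Its mass is at least $e^{-2\eta}(1-u)/v\ge(1-u)/(8v)$. The proof of Lemma 2.1 applies with an extra error of $2\eta$. Failure of the estimates adds $\eta$. ∎

## B. Proofs for Normal False Priors

**Lemma B.1.** *Suppose $\int(\pi-\sum_{j\le N}q_j)_+\le\varepsilon<1$, and put $\Lambda=\log\frac{N}{1-\varepsilon}$. There is a mixture of densities $\pi'=\sum_jw_jP_j$ such that*
$$\pi'\le\frac{\pi}{1-\varepsilon},\qquad\sum_jw_j\mathrm{KL}(P_j\|\pi)\le\Lambda,\qquad\sum_jw_j\mathrm{KL}(P_j\|q_j)\le\Lambda .$$

*Proof.* Let $F=\sum_jq_j$ and $a=\int\min\{\pi,F\}\ge1-\varepsilon$. Define $w_jP_j=(q_j/F)\min\{\pi,F\}/a$. Then $\pi'\le\pi/a$ and $P_j\le\min\{\pi,q_j\}/(aw_j)$. Both sums are at most $\sum_jw_j\log\frac1{aw_j}\le\Lambda$. ∎

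### B.1. Proof of Theorem 3.1

**Part (a).** If $b=1$, then $\pi_1$ is a weak limit of normal densities, and hence is normal. So $b<1$.

Under a multivariate normal $q$, each coordinate is normal given the previous ones. Integrating out $\theta_d,\dots,\theta_1$ in turn gives $\int\sqrt{\pi q}\le b^d$. Since $\min\{\pi,\sum_jq_j\}\le\sum_j\sqrt{\pi q_j}$, we obtain $1-\varepsilon\le N_\varepsilon b^d$.

**Part (b).** By Theorem 2.3, the limit follows once we show $d^{-1}\log N_\varepsilon\to\mathcal E$ for every $\varepsilon\in(0,1)$. We use random coding and a chain-rule converse in the manner of Wyner (1975), with a change of measure as in Tyagi & Watanabe (2020). Call the two expectations in the definition of $\mathcal E$ the *costs*.

*Repairing a scheme.* Take any joint law of $(\vartheta,U)$ with normal densities $g_u$. Delete values of $U$ with total probability $\eta$, and suppose the remaining values contribute a sub-density at most $\pi_1$ to the law of $\vartheta$. Let $f\le\pi_1$ be the shortfall. Add one new value of probability $\eta$, with conditional density $f/\eta$ and normal density $\gamma_1$. The result is a scheme. Each cost has increased by at most
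$$\eta\log(1/\eta)+\int f\log_+(\pi_1/\gamma_1).$$
This tends to $0$ with $\eta$, uniformly in $f$, because $\log_+(\pi_1/\gamma_1)$ is $\pi_1$-integrable.

*Lower bound.* Apply Lemma B.1 with $N=N_\varepsilon$. Draw $j\sim w$, then $\theta\sim P_j$, and an independent uniform index $i\le d$. Put $\vartheta=\theta_i$ and $U=(i,j,\theta_1,\dots,\theta_{i-1})$. Let $g_U$ be the density of coordinate $i$ under $q_j$ given the previous coordinates. By the chain rule, both costs are at most $\Lambda/d$.

The law $\rho$ of $\vartheta$ may differ from $\pi_1$. However,
$$\mathrm{KL}(\rho\|\pi_1)\le d^{-1}\mathrm{KL}(\pi'\|\pi)\le d^{-1}\log\tfrac1{1-\varepsilon},$$
so $\eta=\mathrm{TV}(\rho,\pi_1)\to0$. Append to $U$ a bit $\chi$ that equals $1$ with probability $\min\{1,\pi_1(\vartheta)/\rho(\vartheta)\}$. Each cost increases by $I(\vartheta;\chi|U)$, which is at most the binary entropy of $\eta$. Delete the values with $\chi=0$. The remaining sub-density is $\min\{\rho,\pi_1\}$, so we can repair. This gives $\mathcal E\le d^{-1}\log N_\varepsilon+o(1)$.

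*Upper bound.* Let $\mathcal E<R'<R$, and take a scheme with both costs below $R'$. By deleting and repairing, we may assume that every $g_u$ has mean in $[-M,M]$ and standard deviation in $[1/M,M]$, for a fixed $M$.

For a vector $\mathbf u$ of $d$ independent copies of $U$, put $q_{\mathbf u}=\bigotimes_ig_{u_i}$ and $P_{\mathbf u}=\bigotimes_iP_{u_i}$. Under $d$ independent copies of the scheme, the law of $\mathbf u$ given $\theta$ has density $P_{\mathbf u}(\theta)/\pi(\theta)$ relative to its marginal. Therefore
$$a(\theta):=\mathbb E_{\mathbf u}\min\Big\{1,\frac{q_{\mathbf u}(\theta)}{\pi(\theta)}\Big\}\ge\mathbb E\Big[\frac{\min\{\pi(\theta),q_{\mathbf u}(\theta)\}}{P_{\mathbf u}(\theta)}\,\Big|\,\theta\Big].$$
By the law of large numbers, the last ratio exceeds $e^{-dR'}$ with probability tending to $1$. So $a(\theta)\ge e^{-dR'}/2$ outside a set of $\pi$-mass $o(1)$. By Lemma A.1, $\lceil e^{dR}\rceil$ independent copies of $q_{\mathbf u}$ dominate all but $o(1)$ of $\pi$ in expectation. Hence $\limsup d^{-1}\log N_\varepsilon\le\mathcal E$.

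*Samples alone.* We show that Theorem 2.4 applies with $V=O(d)$, except for data of probability $o(1)$. Its overhead is then polynomial in $d$. Constants here depend on $M$ and $\pi_1$.

Let $q_0=\mathcal N(0,4M^2I)$ and $c=1/(8M^2)$. Every $q$ in the list satisfies $qe^{c|\theta|^2}\le e^{O(d)}q_0$. For large $C$, the set $A=\{|\theta|^2\le Cd,\ \log\pi\le Cd\}$ has $\pi(A)\to1$, and $q\ge e^{-O(d)}\pi$ on it.

By Markov's inequality, with probability $1-o(1)$ the data satisfy $p_\pi(A)\ge1/2$ and $Z_{q_0}\le e^dZ_\pi$. On this event $Z_q\ge e^{-O(d)}Z_\pi$ for every listed $q$. Jensen's inequality then gives
$$c\,\mathbb E_{p_q}|\theta|^2\le\log\big(e^{O(d)}Z_{q_0}/Z_q\big)=O(d).$$
Since $|\log(q_j/q_1)|=O(d+|\theta|^2)$, we may take $V=O(d)$.

*Strict inequalities.* Part (a) gives $\mathcal E\ge\log(1/b)>0$.

For the other inequality, let $U=\vartheta+\sigma\xi$ with $\xi$ standard normal, and let $g_U=\mathcal N(U,\sigma^2)$. The first cost is finite. The second is the difference between the differential entropies of $U$ and $\vartheta$, which equals
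$$\tfrac12\log(1+\sigma^2/\mathrm{Var}\,\vartheta)+D-D_\sigma .$$
Here $D_\sigma$ is the divergence of the law of $U$ from its moment-matched normal. Lower semicontinuity of KL gives $\liminf_{\sigma\to0}D_\sigma\ge D$. Since $D>0$, the second cost is below $D$ for some $\sigma$.

Use this scheme with a small probability $t$. Otherwise use the trivial scheme, whose costs are $0$ and $D$, and record the choice in $U$. Costs are linear in $t$, so both are below $D$ for small $t>0$. ∎

**Proof of Corollary 3.1.1.** Under the target prior, $x\sim m$. The target posterior is $\frac12\pi+\frac12\pi(\theta)\phi(x-\theta)/m(x)$. Let $B_x=\{\theta:\phi(x-\theta)\ge e^{cd}m(x)\}$, where $0<c<I(\vartheta;\vartheta+\xi)$. By the law of large numbers, the mean posterior mass of $B_x$ is at least $\frac12-o(1)$. By Markov's inequality, any point independent of $x$ lies in $B_x$ with probability at most $e^{-cd}$.

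Apply Lemma A.2 with $L_0\equiv\frac12$ and no evaluations. Here $s(q)=(q*\phi)(x)/m(x)$. The density $q*\phi$ is normal. The density $m$ is i.i.d. and non-normal, as its characteristic function shows. The proof of part (a) gives
$$\mathbb E_x\min\{1,s(q)\}=\int\min\{m,q*\phi\}\le\tilde b^{\,d}$$
for some $\tilde b<1$. Hence $\frac12-\varepsilon-o(1)\le3T\tilde b^{\,d}$. ∎

### B.2. Proof of Theorem 3.2

Here $C$ denotes universal constants, $W_2$ is the quadratic Wasserstein distance, and *isotropic* means mean zero and identity covariance. We use three published results.

- **(F1)** An isotropic log-concave density $\pi$ on $\mathbb R^d$, $d\ge2$, satisfies $\mathrm{Var}_\pi f\le C_P\,\mathbb E_\pi|\nabla f|^2$ with $C_P\le C\log d$ (Klartag, 2023).
- **(F2)** An isotropic log-concave density on $\mathbb R^l$ is bounded by $C^l$ (Klartag & Lehec, 2025).
- **(F3)** If $\tau$ is a density and $\tau(\theta)e^{|\theta|^2/(2h)}$ is log-concave, then $W_2^2(\rho,\tau)\le2h\,\mathrm{KL}(\rho\|\tau)$ for all $\rho$ (Otto & Villani, 2000; Bobkov & Ledoux, 2000).

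The main step is the following inequality.

**Proposition B.2.** *In Lemma B.1, suppose that $\pi$ is log-concave, the $q_j$ are normal, and $\varepsilon\le1/2$. Then $\mathrm{KL}(\pi'\|\gamma)\le C\log^2(d)\log(2N)$.*

*Proof.* By affine invariance, assume $\pi$ is isotropic, so that $\gamma=\mathcal N(0,I)$. Let $\gamma_j$ be the normal density with the mean and covariance of $P_j$. We show that the $\gamma_j$ are close to $\gamma$ on average. To do so, we run a Markov chain that moves each $P_j$ only a little but forgets its first two moments.

Put $h=4C_P$. Let $\mathsf K$ be the kernel that draws $Y=\theta+\sqrt h\,\xi$, with $\xi$ standard normal, and then draws a new point from $\pi(\cdot|Y)$. This is the proximal sampler (Lee et al., 2021; Chen et al., 2022). It preserves $\pi$.

*Step 1: the chain forgets moments.* For bounded $f$, put $g(y)=\mathbb E_\pi[f(\theta)|Y=y]$. Then $\nabla\mathsf Kf(\theta)=h^{-1/2}\,\mathbb E[\xi\,g(\theta+\sqrt h\xi)]$. Bessel's inequality gives $|\nabla\mathsf Kf(\theta)|^2\le h^{-1}\mathrm{Var}(g(Y)|\theta)$. By (F1),
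$$\mathrm{Var}_\pi(\mathsf Kf)\le\tfrac14\mathrm{Var}\,g(Y)\le\tfrac14\mathrm{Var}_\pi f .$$
This extends to $L^2(\pi)$ by density.

Let $a_j$ and $\Gamma_j$ be the mean and second-moment matrix of $P_j\mathsf K^k$. Apply the contraction to the centered functions $\theta_i$ and $\theta_i\theta_{i'}-\delta_{ii'}$. Jensen's inequality and $\pi'\le2\pi$ give
$$\sum_jw_j\big(|a_j|^2+\|\Gamma_j-I\|_F^2\big)\le2\cdot4^{-k}\big(d+\mathbb E_\pi|\theta|^4\big).\tag{3}$$
Log-concavity gives $\mathbb E_\pi|\theta|^4\le Cd^2$. Fix $k=O(\log d)$ so that the right side of (3) is at most $1$.

*Step 2: the chain moves slowly.* Let $\rho$ satisfy $\mathrm{KL}(\rho\|\pi)<\infty$, and let $\rho_Y$ be the law of $Y$ when $\theta\sim\rho$. Then $\rho$ and $\rho\mathsf K$ are the mixtures of $\rho(\cdot|y)$ and of $\pi(\cdot|y)$ over $y\sim\rho_Y$. Convexity of $W_2^2$, (F3), the chain rule and data processing give
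$$\begin{aligned}W_2^2(\rho,\rho\mathsf K)&\le2h\,\mathbb E_{\rho_Y}\mathrm{KL}\big(\rho(\cdot|Y)\,\|\,\pi(\cdot|Y)\big)\\&=2h\big[\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\rho_Y\|\pi_Y)\big]\\&\le2h\big[\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\rho\mathsf K\|\pi)\big].\end{aligned}$$
As in the argument of Otto & Villani, we add these distances along the chain. By Cauchy–Schwarz,
$$W_2^2(P_j,P_j\mathsf K^k)\le2hk\,\mathrm{KL}(P_j\|\pi).\tag{4}$$

*Step 3: the normal fits are close in $W_2$.* Let $\gamma_j'$ be the normal law with the mean and covariance of $P_j\mathsf K^k$. Replacing a coupling by the normal law with the same first two moments shows that $W_2(\gamma_j,\gamma_j')\le W_2(P_j,P_j\mathsf K^k)$ (Gelbrich, 1990).

Let $X\sim\mathcal N(0,\Gamma_j-a_ja_j^\top)$, and let $\xi_0$ be an independent scalar standard normal. Coupling $X+a_j$ with $X+\xi_0a_j$ gives $W_2(\gamma_j',\mathcal N(0,\Gamma_j))\le\sqrt2|a_j|$. Also
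$$W_2(\mathcal N(0,\Gamma_j),\gamma)=\|\Gamma_j^{1/2}-I\|_F\le\|\Gamma_j-I\|_F .$$
Combining these bounds with (3), (4) and Lemma B.1,
$$\sum_jw_jW_2^2(\gamma_j,\gamma)\le4hk\Lambda+6.\tag{5}$$

*Step 4: from $W_2$ to KL.* Fix $j$. Let $\gamma_j$ have mean $m$ and covariance eigenvalues $\lambda_i$. Then
$$W:=W_2^2(\gamma_j,\gamma)=|m|^2+\sum_i(\sqrt{\lambda_i}-1)^2,\qquad2\,\mathrm{KL}(\gamma_j\|\gamma)=|m|^2+\sum_i(\lambda_i-1-\log\lambda_i).$$
For $\lambda\ge1/4$ we have $\lambda-1-\log\lambda\le C(\sqrt\lambda-1)^2$.

The eigenvectors with $\lambda_i<1/4$ span a subspace of dimension $l\le4W$. Project onto it. The marginal of $\pi$ is isotropic and log-concave, so it is at most $C^l$ by (F2). The marginal of $P_j$ has entropy at most $\frac12\sum_{\lambda_i<1/4}\log(2\pi e\lambda_i)$. Data processing gives
$$\mathrm{KL}(P_j\|\pi)\ge\tfrac12\sum_{\lambda_i<1/4}\log(1/\lambda_i)-Cl .$$
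Therefore
$$\mathrm{KL}(\gamma_j\|\gamma)\le\mathrm{KL}(P_j\|\pi)+C\,W_2^2(\gamma_j,\gamma).\tag{6}$$

*Step 5: conclusion.* The log ratio of two normal densities is quadratic. So for every normal $q$,
$$\mathrm{KL}(P_j\|q)=\mathrm{KL}(P_j\|\gamma_j)+\mathrm{KL}(\gamma_j\|q).$$
Taking $q=\gamma$ and $q=q_j$ gives $\mathrm{KL}(P_j\|\gamma)\le\mathrm{KL}(P_j\|q_j)+\mathrm{KL}(\gamma_j\|\gamma)$. By convexity, (5) and (6),
$$\mathrm{KL}(\pi'\|\gamma)\le\sum_jw_j\mathrm{KL}(P_j\|\gamma)\le2\Lambda+C(4hk\Lambda+6).$$
Finally, $hk=O(\log^2d)$ and $\Lambda\le\log(2N)$. ∎

**Completing the proof of Theorem 3.2.** Put $\delta=t/6$, so that $\varepsilon+4\delta\le1/2$. The lower-bound proof of Theorem 2.3 does not use the condition $t<\varepsilon$. It gives $N_{\varepsilon+4\delta}\le2T/\delta^2$. By Proposition B.2 there is a density $\pi'$ with
$$(1-\varepsilon-4\delta)\pi'\le\pi,\qquad\mathrm{KL}(\pi'\|\gamma)\le J:=C\log^2(d)\log(4T/\delta^2).$$

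Let $M=\lceil e^{(J+1)/\delta}\rceil$. Since $\mathbb E_{\pi'}\log_+(\pi'/\gamma)\le J+1$, Markov's inequality shows that $\pi'\le M\gamma$ on a set of $\pi'$-mass at least $1-\delta$. Hence
$$\int\min\{\pi,M\gamma\}\ge(1-\varepsilon-4\delta)(1-\delta)\ge1-\varepsilon-5\delta .$$

Draw from $p_\gamma$ and accept with probability $\min\{1,\pi/(M\gamma)\}$, for at most $\lceil8M/\delta\rceil$ trials. The calculations in Lemma 2.1 and in the upper bound of Theorem 2.3 apply with $F=M\gamma$. They give mean error at most $\varepsilon+6\delta=\varepsilon+t$. The number of trials is at most $(2T/t)^{C\log^2(d)/t}$. ∎
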